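# A Short Proof of Identifiability for Drivers and Dynamics of Delayed Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A model fitted to a system with delayed feedback is interpretable only if the data determine which lagged variables drive it. Boussard, Debouchage and Saulus proved that an $L_0$-penalized estimator recovers these drivers from one discretely observed trajectory of a stochastic delay differential equation. We give a shorter, self-contained proof of their theorem, with the same assumptions and the same explicit error bound. It rests on three elementary lemmas: a scalar inequality that absorbs the delays, a comparison with Brownian motion, and an averaged Hoeffding bound. The first two also yield their population identifiability and ergodicity theorems in full.

## 1 Introduction

Feedback in climate, ecological and neural systems often acts after a lag. Stochastic delay differential equations (SDDEs) model this by letting the drift depend on several past values of the state. To learn such a model, one must find both the drift and its *drivers*, the coordinates and lags on which each component depends.

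Boussard et al. (2026), hereafter BDS, showed that both are identifiable for a locally Lipschitz drift with no growth restriction beyond a radial one. Their analysis culminates in a finite-sample recovery theorem, their Theorem 4. The comparison of candidate driver sets takes little space. Most of the proof goes into showing that the process does not explode, reaches every region, has moments of all orders, and forgets its past.

BDS treat these properties separately. They use induction over delay intervals for non-explosion, and a controlled path with a small-ball estimate for full support. Moments come from a Halanay comparison and two applications of the Burkholder–Davis–Gundy (BDG) inequality. Forgetting requires a coupling of two solutions, Harris' theorem, $\beta$-mixing and independent blocks. In this work, we obtain everything from three short estimates.

**Main contributions:**

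- We derive non-explosion, the Lyapunov condition and all segment moments from one scalar inequality that contains no delay (Lemma 1).
- We derive both full support and the overlap of transition laws from one inequality, $P_t(\varphi,\Gamma)\ge c_0\,\nu(\Gamma)^2$, where $\nu$ is a restricted Brownian law (Lemma 2).
- We control time averages on an arbitrary grid by conditioning and Jensen's inequality, without $\beta$-mixing or independent blocks (Lemma 3). This gives the bound of BDS with failure probability $\delta/2$ in place of $\delta$.

## 2 Related work

Bellot et al. (2022) studied driver recovery without delays. For the delayed theorem, the proof of BDS is the only one we know. All the assumptions and theorems below are theirs. We also keep the parts of their argument that are already short: the comparison of masks, the expansion, truncation and net approximation of the excess risk, and the bounds on its Brownian and discretization terms.

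Our tools have classical origins. Adding an integral over the past to a Lyapunov function is due to Krasovskii (1963); see Mao & Rassias (2005) for Lyapunov non-explosion criteria for SDDEs. The ergodic theory of SDDEs was developed by Scheutzow (1984) and Hairer et al. (2011), among others. Veretennikov (2020) surveys the use of Girsanov's theorem to obtain overlap. Closest to our use of Lemma 2, Butkovsky & Scheutzow (2017, Proposition 4.3) deduce overlap from a power Harnack inequality when the drift is globally Lipschitz. The stopped change of measure and linear cutoff in Lemma 2 also appear in BDS, who apply them to a pair of solutions. Our contraction step is the argument of Hairer & Mattingly (2011), which we write out.

For concentration, BDS use the blocks of Yu (1994). We instead average over interleaved subsequences, following Hoeffding (1963, Section 5), after subtracting a delayed conditional expectation, as in Agarwal & Duchi (2013). Our contribution is to combine these devices so that most intermediate results of BDS become unnecessary.

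## 3 Method

Fix lags $0=\tau_0<\tau_1<\dots<\tau_q=:\tau$, where $q=0$ is allowed. The model in $\mathbb R^D$ is
$$
dX_t=G(Z_t)\,dt+\Sigma\,dW_t,\qquad Z_t:=(X_t,X_{t-\tau_1},\dots,X_{t-\tau_q}),\tag{1}
$$
with $W$ a standard Brownian motion. A binary mask $M=(M^a_{ij})$ records the drivers: at $z=(x_0,\dots,x_q)$, the component $G_j$ may depend on coordinate $i$ of $x_a$ only if $M^a_{ij}=1$. We write $\|M\|_0$ for the number of ones in $M$. We write $\sigma$ and $\sigma_F$ for the operator and Frobenius norms of $\Sigma$.

This section states the results, numbered as in BDS. Appendix A contains the proofs and a proof map.

### 3.1 Existence and uniqueness

The state of the system is the segment $X^{\rm seg}_t=(X_{t+s})_{-\tau\le s\le0}$. It lies in $\mathcal C=C([-\tau,0];\mathbb R^D)$, which carries the supremum norm $\|\cdot\|$. Euclidean norms are denoted by $|\cdot|$, and $c^{(q)}:=(c,\dots,c)$.

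**Assumption 1 (Data).** The segment $X_0^{\rm seg}$ is independent of $W$, and $\mathbb E\|X_0^{\rm seg}\|^2<\infty$. The matrix $\Sigma$ is invertible. For all finite $T$, $\mathbb E\int_0^T|G(Z_t)|^2dt<\infty$.

**Assumption 2 (Regularity).** The drift $G$ is locally Lipschitz. For some $c\in\mathbb R^D$ and $\beta,R>0$,
$$\langle x_0-c,G(z)\rangle\le\beta(1+|z-c^{(q)}|^2)\quad\text{whenever }|z-c^{(q)}|\ge R.$$

**Proposition 1 (Well-posedness).** *Under Assumptions 1 and 2, equation (1) has a unique strong solution, defined for all $t\ge0$.*

### 3.2 Identifiability of the drivers

Fix $T>\tau$. Put $T_\circ:=T-\tau$ and $\bar\mu:=T_\circ^{-1}\int_\tau^T\mathrm{Law}(Z_t)\,dt$. The population risk of a candidate drift is
$$\mathcal R_T(\widetilde G):=T_\circ\|\widetilde G-G\|^2_{L^2(\bar\mu)}.$$

**Assumption 3 (Model class).** (i) The class $\mathcal H$ contains $(G,M)$. In each pair $(\widetilde G,\widetilde M)\in\mathcal H$, the drift is continuous, uses the true lags, respects $\widetilde M$ and has finite risk. (ii) The learned pair minimizes $\mathcal R_T$ on $\mathcal H$.

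**Assumption 4 (Faithfulness).** If $M^a_{ij}=1$, then $G_j$ takes different values at some two points that differ only in coordinate $i$ of $x_a$.

**Assumption 5 (Sparsity).** The learned mask satisfies $\|\widetilde M\|_0\le\|M\|_0$.

**Theorem 1 (Identifiability).** *Under Assumptions 1–5, the learned pair satisfies $\widetilde G=G$ everywhere and $\widetilde M=M$.*

### 3.3 Identifiability with an $L_0$ penalty

A penalty can replace Assumption 5 when every true driver has a large enough effect. Let $s^a_{ij}$ be the $L^2(\bar\mu)$ distance from $G_j$ to the functions that ignore coordinate $i$ of $x_a$. With $S_j:=\{(i,a):M^a_{ij}=1\}$, set
$$
s_{\min}:=\min_{M^a_{ij}=1}s^a_{ij},\qquad d_{\max}:=\max_j|S_j|,\qquad J_\lambda(\widetilde G,\widetilde M):=\mathcal R_T(\widetilde G)+\lambda\|\widetilde M\|_0 .
$$
The condition on the signal and the penalty is
$$
M\ne0,\qquad s_{\min}>0,\qquad 0<\lambda<T_\circ s_{\min}^2/d_{\max}.\tag{2}
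$$
Under (2), the margin $\gamma(\lambda):=\min\{\lambda,\,T_\circ s_{\min}^2-\lambda d_{\max}\}$ is positive.

**Theorem 2 (Penalized identifiability).** *Suppose that Assumptions 1, 2, 3(i) and condition (2) hold. Every pair in $\mathcal H$ with $\widetilde M\ne M$ satisfies $J_\lambda(\widetilde G,\widetilde M)-J_\lambda(G,M)\ge\gamma(\lambda)$. The only minimizer of $J_\lambda$ is $(G,M)$.*

### 3.4 Ergodicity

Learning from a single trajectory requires a statistical equilibrium. One exists when the present damping outweighs the delayed feedback.

**Assumption 6 (Dissipativity).** There are $c\in\mathbb R^D$ and nonnegative constants $R,\alpha,C_R,\beta_a,\varepsilon_a$, with $\sum_{a\ge1}(\beta_a+\varepsilon_a)<\beta_0$, such that
$$
\langle x_0-c,G(z)\rangle\le
\begin{cases}
\alpha-\beta_0|x_0-c|^2+\sum_{a\ge1}\beta_a|x_a-c|^2,&|x_0-c|\ge R,\\[2pt]
C_R+\sum_{a\ge1}\varepsilon_a|x_a-c|^2,&|x_0-c|\le R.
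\end{cases}
$$

Let $P_t(\varphi,\cdot)$ be the law of $X_t^{\rm seg}$ started from $\varphi$. We normalize total variation by $\|m-m'\|_{\rm TV}=\sup_\Gamma|m(\Gamma)-m'(\Gamma)|$.

**Theorem 3 (Ergodicity).** *Under Assumptions 1, 2 and 6, $(P_t)$ has a unique invariant probability measure $\pi$. There are $C\ge1$ and $\lambda_{\rm erg}>0$ such that*
$$
\|P_t(\varphi,\cdot)-\pi\|_{\rm TV}\le Ce^{-\lambda_{\rm erg}t}(1+\|\varphi-c\|^2),\qquad t\ge0,\ \varphi\in\mathcal C.\tag{3}
$$
*The left side dominates the Wasserstein distance for every metric $1\wedge\epsilon^{-1}\|\varphi-\psi\|$. For every integer $p\ge1$, the solution started from $\pi$ satisfies*
$$
\mathsf S_p:=\mathbb E_\pi\sup_{0\le u\le1}\|X^{\rm seg}_u-c\|^{2p}<\infty .
$$

### 3.5 Finite-sample identifiability

As in BDS, the observed process is now the stationary solution, and Assumption 1 is imposed on it. Thus $\bar\mu$ equals the stationary law $\mu$ of $Z_t$, and $G\in L^2(\mu)$.

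The deterministic grid $0=t_0<\dots<t_n=T$ contains $\tau$. Its steps $\Delta_k=t_{k+1}-t_k$ have maximum $\Delta_{\max}\le1$. The index $k$ ranges over $\tau\le t_k<T$, so that $\sum_k\Delta_k=T_\circ$, and each $Z_k:=Z_{t_k}$ is observed. The empirical risk is
$$
\widehat{\mathcal R}_n(\widetilde G):=\sum_k\Delta_k\Big|\frac{X_{t_{k+1}}-X_{t_k}}{\Delta_k}-\widetilde G(Z_k)\Big|^2 .
$$

**Assumption 7 (Finite-sample class).** The deterministic class $\mathcal H_n$ satisfies Assumption 3(i) and two further conditions.

(i) For all $\rho\ge1$ and $\epsilon>0$, its drifts have a finite internal $\epsilon$-net in the uniform norm on $K_\rho:=\{|z-c^{(q)}|\le\rho\}$. The least size of such a net is $N_n(\rho,\epsilon)$.

(ii) The envelope $\mathcal E(z):=\sup_{\widetilde G,\widetilde G'\in\mathcal H_n}|\widetilde G(z)-\widetilde G'(z)|$ satisfies $m_{\mathcal E}:=\|\mathcal E\|_{L^2(\mu)}<\infty$.

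The error bound involves the quantities
$$
E_\rho:=1\vee\sup_{K_\rho}\mathcal E,\qquad v_\rho:=\int_{K_\rho^c}\mathcal E^2d\mu,\qquad \omega_G(s):=\sup_{0\le u\le s}\big(\mathbb E_\pi|G(Z_u)-G(Z_0)|^2\big)^{1/2},
$$
where $E_\rho$ is finite by (i). Take any constants for which (3) holds, and put $C_\beta:=C(1+\int\|\varphi-c\|^2\pi(d\varphi))$. Given $\delta\in(0,1)$, $\epsilon>0$ and an integer $p\ge1$, choose
$$
\eta:=\frac\delta6,\qquad J:=\lceil T_\circ\rceil,\qquad \rho\ge1\vee\Big(\frac{J(q+1)^p\mathsf S_p}{\eta}\Big)^{1/(2p)},
$$
$$
b:=1\vee\frac1{\lambda_{\rm erg}}\log\frac{C_\beta J}{\eta},\qquad N:=N_n(\rho,\epsilon),\qquad\Lambda:=\log\frac{4N}\eta .
$$
The bound of BDS is
$$
\begin{aligned}
\varepsilon_n:={}&\frac{2m_{\mathcal E}T_\circ}{\eta}\,\omega_G(\Delta_{\max})+2\sigma E_\rho\sqrt{2T_\circ\Lambda}+\frac{2\epsilon\sigma_F}{\eta}\sum_k\sqrt{\Delta_k}\\
&+E_\rho^2\sqrt{2T_\circ(b+\Delta_{\max})\Lambda}+4E_\rho\epsilon T_\circ+v_\rho T_\circ .
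\end{aligned}\tag{4}
$$

**Theorem 4 (Finite-sample support recovery).** *Under Assumptions 1, 2, 6 and 7, there is an event of $\mathbb P_\pi$-probability at least $1-\delta/2$ on which*
$$
\sup_{\widetilde G\in\mathcal H_n}\big|\widehat{\mathcal R}_n(\widetilde G)-\widehat{\mathcal R}_n(G)-\mathcal R_T(\widetilde G)\big|\le\varepsilon_n .\tag{5}
$$
*If also (2) holds and $\varepsilon_n<\gamma(\lambda)$, then on this event every minimizer $(\widehat G,\widehat M)$ of $\widehat{\mathcal R}_n(\widetilde G)+\lambda\|\widetilde M\|_0$ over $\mathcal H_n$ satisfies*
$$
\widehat M=M,\qquad\|\widehat G-G\|^2_{L^2(\mu)}\le\varepsilon_n/T_\circ .
$$

## 4 Discussion

The largest saving comes from the choice of Lyapunov function. The squared supremum norm has bounded sublevel sets, but Itô's formula does not apply to it directly, so it must be estimated in several stages. An integral functional satisfies a closed scalar inequality. Its sublevel sets are unbounded in $\mathcal C$, but this does no harm. After time $\tau$ the initial history has left the segment, and a stopping argument bounds the path that replaced it.

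The scope of the theorem is unchanged. It concerns global minimizers, known lags and additive non-degenerate noise, and we make no claim that (4) is sharp.

## A Proofs

The following proof map shows where each lemma is used and which arguments it replaces.

| Lemma | Used for | Replaces in BDS |
|---|---|---|
| 1. Scalar inequality | Proposition 1, Theorem 3 | Method of steps; Lemmas 3 and 4 (Halanay, BDG) |
| 2. Brownian comparison | Theorems 1, 2, 3 | Lemma 1 (tubes, small balls); Lemma 5 (coupling) |
| 3. Averaged Hoeffding bound | Theorem 4, with Theorems 2 and 3 | Lemma 6 and Theorem 5 ($\beta$-mixing); independent blocks |

### A.1 Notation and standard facts

We translate coordinates so that $c=0$, using the centre of Assumption 6 when that assumption is in force. A subscript on $\mathbb P$ or $\mathbb E$ gives the initial segment or its law, and $m(f):=\int f\,dm$. For $t\ge0$, the $\sigma$-field $\mathcal F_t$ is generated by $X_0^{\rm seg}$ and $(W_s)_{s\le t}$. For $t<0$, it is trivial.

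Besides Itô's formula and Girsanov's theorem for bounded integrands, we use the following textbook facts.

- **Local solutions.** For locally Lipschitz $G$, Picard iteration and truncation give a unique maximal solution of (1), which is unbounded if its lifetime is finite (Mao, 2007, Chapter 5). Since the noise is additive, the construction is pathwise, non-anticipating and measurable in $(X_0^{\rm seg},W)$. When there is no explosion, uniqueness and the independence of Brownian increments make $X^{\rm seg}$ a Markov process for $(\mathcal F_t)$.
- **Hoeffding's lemma.** If $0\le\xi\le H$, then $\mathbb E[e^{s(\xi-\mathbb E[\xi|\mathcal G])}\mid\mathcal G]\le e^{s^2H^2/8}$ for every $\sigma$-field $\mathcal G$ and every real $s$.
- **Chernoff's bound.** If $\mathbb Ee^{sY}\le e^{s^2v/2}$ for all real $s$, then $\mathbb P(|Y|>\sqrt{2v\Lambda})\le2e^{-\Lambda}$.

### A.2 Non-explosion and moment bounds

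Assumptions 2 and 6 each give a global inequality
$$
2\langle x_0,G(z)\rangle+\sigma_F^2\le A-w_0|x_0|^2+\sum_{a\ge1}w_a|x_a|^2,\qquad A,w_1,\dots,w_q\ge0.\tag{6}
$$
Under Assumption 2, take $w_0=-2\beta$ and $w_a=2\beta$, and use continuity on $\{|z|\le R\}$ to choose $A$. Under Assumption 6, take $w_0=2\beta_0$, $w_a=2(\beta_a+\varepsilon_a)$ and $A=\sigma_F^2+2\max\{\alpha,C_R+\beta_0R^2\}$.

Let $\kappa\in\mathbb R$ solve
$$
\kappa+\sum_{a\ge1}w_ae^{\kappa\tau_a}=w_0 .
$$
The left side increases continuously from $-\infty$ to $\infty$, so $\kappa$ exists. Under Assumption 6 we have $\sum_{a\ge1}w_a<w_0$, and hence $\kappa>0$. Define
$$
U(\varphi):=1+|\varphi(0)|^2+\sum_{a\ge1}w_a\int_{-\tau_a}^0e^{\kappa(s+\tau_a)}|\varphi(s)|^2ds,\qquad U_t:=U(X_t^{\rm seg}).
$$
The weights are chosen so that differentiating the integrals cancels the delayed terms in (6).

**Lemma 1 (Scalar inequality).** *Under Assumption 2, the solution from any $\varphi\in\mathcal C$ does not explode. If Assumption 6 also holds, then for each integer $p\ge1$ there is $A_p\in(0,\infty)$ such that, for all $\varphi\in\mathcal C$, $t\ge0$ and $r>0$,*
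$$
\mathbb E_\varphi U_t^p\le e^{-\kappa t}U(\varphi)^p+A_p/\kappa,\tag{7}
$$
$$
\mathbb P_\varphi\Big(\sup_{0\le s\le t}|X_s|\ge r\Big)\le\frac{U(\varphi)^p+A_pt}{r^{2p}}.\tag{8}
$$

*Proof.* *Step 1: Cancelling the delays.* The sum in $U_t$ is $I_t=\sum_{a\ge1}w_a\int_{t-\tau_a}^te^{\kappa(s-t+\tau_a)}|X_s|^2ds$. By the choice of $\kappa$,
$$
I_t'=(w_0-\kappa)|X_t|^2-\sum_{a\ge1}w_a|X_{t-\tau_a}|^2-\kappa I_t .
$$
Add Itô's formula for $|X_t|^2$ and apply (6). Up to the lifetime of the solution,
$$
dU_t=g_t\,dt+2\langle X_t,\Sigma\,dW_t\rangle,\qquad g_t\le A-\kappa(U_t-1).\tag{9}
$$
Let $\zeta_r:=\inf\{t\ge0:|X_t|\ge r\}$. All stochastic integrals in this proof have bounded integrands on $[0,t\wedge\zeta_r]$, so their stopped versions have mean zero. Also $U_{\zeta_r}\ge r^2$ when $\zeta_r$ is finite.

*Step 2: Non-explosion.* Since $U\ge1$, we have $g_t\le C_0U_t$ with $C_0:=A+|\kappa|$. Thus $e^{-C_0t}U_t$ has nonpositive drift. Stopping at $t\wedge\zeta_r$ gives $r^2\,\mathbb P_\varphi(\zeta_r\le t)\le e^{C_0t}U(\varphi)$. Letting $r\to\infty$ rules out explosion.

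*Step 3: Powers.* Now let $\kappa>0$. By (9) and $d\langle U\rangle_t\le4\sigma^2U_t\,dt$, the drift of $U_t^p$ is at most
$$
-p\kappa U_t^p+\big(p(A+\kappa)+2p(p-1)\sigma^2\big)U_t^{p-1}\le A_p-\kappa U_t^p
$$
for a suitable constant $A_p$. Stopping gives $\mathbb E_\varphi U^p_{t\wedge\zeta_r}\le U(\varphi)^p+A_pt$, which implies (8). The drift of $e^{\kappa t}U_t^p$ is at most $A_pe^{\kappa t}$. Stopping this process and applying Fatou's lemma as $r\to\infty$ gives (7). ∎

Proposition 1 follows by conditioning on the initial segment.

### A.3 Population identifiability

We compare solutions with a reference measure that involves neither the drift nor the initial history. Put $B:=\Sigma W$. For $t>\tau$ and $r>0$, define
$$
\nu_{t,r}(\Gamma):=\mathbb P\Big(B_t^{\rm seg}\in\Gamma,\ \sup_{0\le s\le t}|B_s|<r\Big).
$$

**Lemma 2 (Brownian comparison).** *Under Assumptions 1 and 2, there is $c_0=c_0(t,r)>0$ such that*
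$$
P_t(\varphi,\Gamma)\ge c_0\,\nu_{t,r}(\Gamma)^2\qquad\text{for all }\|\varphi\|\le r\text{ and all Borel }\Gamma\subseteq\mathcal C .
$$

*Proof.* Let $y(s):=(1-s/(t-\tau))_+\,\varphi(0)$. Set $Y=\varphi$ on $[-\tau,0]$ and $Y_s=y(s)+B_s$ on $[0,t]$. Then $Y_t^{\rm seg}=B_t^{\rm seg}$. Let $\theta$ be the first time $|B|$ reaches $r$, and put
$$
u_s:=\mathbf 1_{\{s<\theta\}}\,\Sigma^{-1}\big(G(Y_s,\dots,Y_{s-\tau_q})-y'(s)\big).
$$
Before $\theta$ we have $|Y|\le2r$. Hence $|u|\le C_1$, for a constant $C_1$ that does not depend on $\varphi$.

Let $\mathcal D:=\exp(\int_0^tu\cdot dW-\frac12\int_0^t|u|^2ds)$. By Girsanov's theorem, $\widetilde W:=W-\int_0^\cdot u\,ds$ is a Brownian motion under $\mathcal D\,d\mathbb P$. Up to time $t\wedge\theta$, the process $Y$ solves (1) driven by $\widetilde W$, so it coincides there with the solution from $\varphi$ driven by $\widetilde W$. The event $F:=\{B_t^{\rm seg}\in\Gamma,\ \theta>t\}$ therefore satisfies $\mathbb E[\mathcal D\mathbf 1_F]\le P_t(\varphi,\Gamma)$.

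The variable $\mathcal D^{-1}$ is the exponential martingale of $-u$ times $\exp\int_0^t|u|^2ds$, so $\mathbb E\mathcal D^{-1}\le e^{C_1^2t}$. By Cauchy–Schwarz,
$$
\nu_{t,r}(\Gamma)^2=\mathbb P(F)^2\le\mathbb E[\mathcal D\mathbf 1_F]\;\mathbb E\mathcal D^{-1}\le e^{C_1^2t}P_t(\varphi,\Gamma).\qquad∎
$$

*Proof of Theorem 1.* *Step 1: Zero risk determines the drift.* Let $O\subseteq\mathbb R^{D(q+1)}$ be open and nonempty, and let $t>\tau$. The times $t-\tau_a$ are distinct and positive, so $(B_{t-\tau_a})_{0\le a\le q}$ is a non-degenerate Gaussian vector. It lies in $O$ with positive probability. Lemma 2 with $r$ large then gives $\mathbb P_\varphi(Z_t\in O)>0$ for every $\varphi$. Integrating over $\varphi$ and $t$ shows that $\bar\mu(O)>0$.

If $\widetilde G$ is continuous and has zero risk, the open set $\{\widetilde G\ne G\}$ is $\bar\mu$-null, and so it is empty. This step uses only Assumptions 1 and 2.

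*Step 2: The mask.* The true pair is feasible, so the learned pair has zero risk and $\widetilde G=G$. Faithfulness forces $\widetilde M\ge M$ entrywise, and sparsity gives equality. ∎

### A.4 The penalized objective

*Proof of Theorem 2.* Let $\widetilde S_j$ be the driver sets of $\widetilde M$. Then
$$
J_\lambda(\widetilde G,\widetilde M)-J_\lambda(G,M)=\sum_j\Big(T_\circ\|\widetilde G_j-G_j\|^2_{L^2(\bar\mu)}+\lambda(|\widetilde S_j|-|S_j|)\Big).
$$
The $j$th term is nonnegative if $\widetilde S_j=S_j$, and at least $\lambda$ if $\widetilde S_j\supsetneq S_j$. Otherwise $\widetilde G_j$ ignores a true driver, and the term is at least $T_\circ s_{\min}^2-\lambda d_{\max}>0$. This proves the margin. A minimizer must therefore have mask $M$ and zero risk. Its drift equals $G$ by Step 1 of the previous proof. ∎

### A.5 Ergodicity

Lemma 1 brings the segment into a ball, and Lemma 2 makes the transition laws from that ball overlap. Together they give a contraction.

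*Proof of Theorem 3.* Put $t_*:=2\tau+1$ and $P:=P_{t_*}$. By (7), $PU\le\chi U+K$, where $\chi:=e^{-\kappa t_*}<1$ and $K:=A_1/\kappa$. Set $S:=4K/(1-\chi)$.

*Step 1: Overlap.* Choose $r$ so large that $r^2\ge2(S+A_1\tau)$ and $\nu:=\nu_{\tau+1,r}$ is nonzero. If $U(\varphi)\le S$, then (8) gives $\mathbb P_\varphi(\|X_\tau^{\rm seg}\|\le r)\ge\frac12$. The Markov property at time $\tau$ and Lemma 2 give $P(\varphi,\Gamma)\ge\frac{c_0}2\nu(\Gamma)^2$. Thus, if $U(\varphi),U(\psi)\le S$,
$$
P(\varphi,\Gamma^c)+P(\psi,\Gamma)\ge\tfrac{c_0}2\big(\nu(\Gamma^c)^2+\nu(\Gamma)^2\big)\ge\tfrac{c_0}4\nu(\mathcal C)^2=:c_1>0 .
$$
Since $\Gamma$ is arbitrary, $\|P(\varphi,\cdot)-P(\psi,\cdot)\|_{\rm TV}\le1-c_1$.

*Step 2: Contraction.* Put $L:=K/c_1$, and for a signed measure $m$ let $\|m\|_*:=\int(L+U)\,d|m|$. For any $\varphi,\psi$, write $s:=U(\varphi)+U(\psi)$. Then
$$
\|P(\varphi,\cdot)-P(\psi,\cdot)\|_*\le2L\|P(\varphi,\cdot)-P(\psi,\cdot)\|_{\rm TV}+\chi s+2K\le2L+\tfrac{1+\chi}2s .
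$$
The last inequality follows from Step 1 if $s\le S$, and from $2K\le\frac{1-\chi}2s$ if $s>S$. Since $s\ge2$, we have $2L+s\le(L+1)s$. The right side is therefore at most $\vartheta(2L+s)$, where $\vartheta:=1-\frac{1-\chi}{2(L+1)}<1$.

Let $m\ne m'$ be probability measures that integrate $U$. Write $m-m'=m_+-m_-$ for the Jordan decomposition, whose two parts have the same mass $w$. Then
$$
(m-m')P=\frac1w\iint\big(P(\varphi,\cdot)-P(\psi,\cdot)\big)\,m_+(d\varphi)\,m_-(d\psi).
$$
Integrating the bound above gives $\|mP-m'P\|_*\le\vartheta\|m-m'\|_*$.

*Step 3: Equilibrium.* The probability measures that integrate $U$ form a complete space for $\|\cdot\|_*$, so $P$ has a unique fixed point $\pi$ there. Each $\pi P_t$ lies in this space by (7) and is fixed by $P$, so $\pi P_t=\pi$. Markov kernels do not increase total variation, and hence
$$
\|P_t(\varphi,\cdot)-\pi\|_{\rm TV}\le\vartheta^{\lfloor t/t_*\rfloor}\big(2L+U(\varphi)+\pi(U)\big).
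$$
This proves (3), because $U(\varphi)$ is at most a constant times $1+\|\varphi\|^2$. By dominated convergence, $mP_t\to\pi$ for every probability measure $m$, so no other invariant law exists. The Wasserstein claim follows from a maximal coupling, since the metric is at most $\mathbf 1_{\{\varphi\ne\psi\}}$.

*Step 4: Moments.* By (3) and (7), $\pi(U^p\wedge j)=\lim_{t\to\infty}\mathbb E_\varphi(U_t^p\wedge j)\le A_p/\kappa$ for all $j$. Thus $\pi(U^p)<\infty$. Integrating (8) against $\pi$ shows that $\sup_{0\le s\le\tau+1}|X_s|$ has tail $O(r^{-2p})$ for every $p$, so it has all moments. By stationarity, it has the same law as $\sup_{0\le u\le1}\|X_u^{\rm seg}\|$. ∎

### A.6 Finite-sample identifiability

We centre each observation at its prediction from $b$ time units earlier. Along times spaced by $\ell:=b+\Delta_{\max}$, the centred values are martingale differences. Averaging over the starting time recovers the full weighted sum.

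**Lemma 3 (Averaged Hoeffding bound).** *Let each $\xi_k$ be $\mathcal F_{t_k}$-measurable with values in $[0,H]$. Then $\Xi:=\sum_k\Delta_k(\xi_k-\mathbb E[\xi_k\mid\mathcal F_{t_k-b}])$ satisfies*
$$
\mathbb Ee^{s\Xi}\le\exp(s^2H^2\ell T_\circ/8),\qquad s\in\mathbb R.
$$

*Proof.* Set $Y(t):=0$ for $t\ge T$, and for $t\in[t_k,t_{k+1})$ set
$$
Y(t):=s\ell\big(\xi_k-\mathbb E[\xi_k\mid\mathcal F_{t_k-b}]\big)-s^2\ell^2H^2/8 .
$$
For such $t$, Hoeffding's lemma gives $\mathbb E[e^{Y(t)}\mid\mathcal F_{t_k-b}]\le1$. Since $t-\ell<t_k-b$, every $Y(t')$ with $\tau\le t'\le t-\ell$ is $\mathcal F_{t_k-b}$-measurable. Successive conditioning gives $\mathbb E\exp\sum_{j\ge0}Y(\tau+u+j\ell)\le1$ for each $u\in[0,\ell)$. By Jensen's inequality in $u$,
$$
\mathbb E\exp\Big(\frac1\ell\int_\tau^TY(t)\,dt\Big)\le\frac1\ell\int_0^\ell\mathbb E\exp\Big(\sum_{j\ge0}Y(\tau+u+j\ell)\Big)du\le1 .
$$
The exponent on the left equals $s\Xi-s^2H^2\ell T_\circ/8$. ∎

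We now bound the deviation in (5) by finitely many sub-Gaussian sums and one remainder shared by all candidates.

*Proof of Theorem 4.* All probabilities are taken under $\mathbb P_\pi$.

*Step 1: Truncation.* Cover $[\tau,T]$ by $J$ unit intervals and use $|Z_t|^2\le(q+1)\|X_t^{\rm seg}\|^2$. By stationarity and Markov's inequality, the event $\Omega_0:=\{Z_k\in K_\rho\text{ for all }k\}$ fails with probability at most $J(q+1)^p\mathsf S_p\rho^{-2p}\le\eta$.

To each candidate attach the truncated error $h:=(\widetilde G-G)\mathbf 1_{K_\rho}$. Since $G$ is itself a candidate,
$$
|h|\le\mathcal E\wedge E_\rho,\qquad0\le\mathcal R_T(\widetilde G)-T_\circ\mu(|h|^2)\le v_\rho T_\circ .\tag{10}
$$
Among these truncated errors, fix an $\epsilon$-net $h_1,\dots,h_N$ in the uniform norm.

*Step 2: Decomposition.* Write $X_{t_{k+1}}-X_{t_k}=\Delta_kG(Z_k)+e_k+r_k$, where
$$
e_k:=\Sigma(W_{t_{k+1}}-W_{t_k}),\qquad r_k:=\int_{t_k}^{t_{k+1}}\big(G(Z_s)-G(Z_k)\big)ds .
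$$
On $\Omega_0$, expanding the squares gives
$$
\widehat{\mathcal R}_n(\widetilde G)-\widehat{\mathcal R}_n(G)-T_\circ\mu(|h|^2)=\Psi(h)-2\sum_k\langle h(Z_k),r_k\rangle,\tag{11}
$$
where
$$
\Psi(h):=\sum_k\Delta_k\big(|h(Z_k)|^2-\mu(|h|^2)\big)-2\sum_k\langle h(Z_k),e_k\rangle .
$$
If $|h-h_i|\le\epsilon$, then $\big||h|^2-|h_i|^2\big|\le2E_\rho\epsilon$, and so
$$
|\Psi(h)-\Psi(h_i)|\le4E_\rho\epsilon T_\circ+2\epsilon\sum_k|e_k|.\tag{12}
$$

Let $\Xi_i$ be the sum in Lemma 3 for $\xi_k=|h_i(Z_k)|^2$ and $H=E_\rho^2$. Let $\Theta_i:=2\sum_k\langle h_i(Z_k),e_k\rangle$. Put $d_k:=\|P_b(X^{\rm seg}_{t_k-b},\cdot)-\pi\|_{\rm TV}$ if $t_k\ge b$, and $d_k:=0$ otherwise. Then
$$
\big|\mathbb E[\xi_k\mid\mathcal F_{t_k-b}]-\mu(|h_i|^2)\big|\le E_\rho^2d_k .
$$
For $t_k\ge b$ this follows from the Markov property. For $t_k<b$ the $\sigma$-field is trivial, and the left side vanishes by stationarity. Hence $|\Psi(h_i)|\le|\Xi_i|+|\Theta_i|+E_\rho^2\sum_k\Delta_kd_k$.

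Combining this with (10)–(12), the left side of (5) is bounded on $\Omega_0$ by
$$
v_\rho T_\circ+4E_\rho\epsilon T_\circ+\max_{i\le N}\big(|\Xi_i|+|\Theta_i|\big)+Q,\tag{13}
$$
where
$$
Q:=\sum_k\big(2\mathcal E(Z_k)|r_k|+2\epsilon|e_k|+E_\rho^2\Delta_kd_k\big).
$$

*Step 3: The remainder.* By Cauchy–Schwarz and stationarity, $\mathbb E[\mathcal E(Z_k)|r_k|]\le m_{\mathcal E}\Delta_k\omega_G(\Delta_{\max})$ and $\mathbb E|e_k|\le\sigma_F\sqrt{\Delta_k}$. By (3) and the choice of $b$, $\mathbb Ed_k\le C_\beta e^{-\lambda_{\rm erg}b}\le\eta/J$. Markov's inequality shows that, with probability at least $1-\eta$,
$$
Q\le\frac{2m_{\mathcal E}T_\circ}\eta\,\omega_G(\Delta_{\max})+\frac{2\epsilon\sigma_F}\eta\sum_k\sqrt{\Delta_k}+\frac{E_\rho^2T_\circ}J .\tag{14}
$$

*Step 4: The sub-Gaussian sums.* Given $\mathcal F_{t_k}$, the $k$th term of $\Theta_i$ is a centred Gaussian variable of variance at most $4\sigma^2E_\rho^2\Delta_k$. Thus $\mathbb Ee^{s\Theta_i}\le\exp(2s^2\sigma^2E_\rho^2T_\circ)$. Apply Chernoff's bound to each $\Theta_i$ and, using Lemma 3, to each $\Xi_i$. With probability at least $1-4Ne^{-\Lambda}=1-\eta$,
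$$
|\Theta_i|\le2\sigma E_\rho\sqrt{2T_\circ\Lambda},\qquad|\Xi_i|\le E_\rho^2\sqrt{T_\circ\ell\Lambda/2}\qquad\text{for all }i.\tag{15}
$$
Since $\ell\ge1$ and $\Lambda\ge\log24>2$,
$$
T_\circ/J\le1\wedge T_\circ\le\sqrt{T_\circ}\le\sqrt{T_\circ\ell\Lambda/2}.
$$
So the last term of (14) and the bound on $|\Xi_i|$ sum to at most $E_\rho^2\sqrt{2T_\circ\ell\Lambda}$. Substituting (14) and (15) into (13) gives the bound (4). The three exceptional events have total probability at most $3\eta=\delta/2$, which proves (5).

*Step 5: Recovery.* On the event (5), comparing an empirical minimizer with the feasible pair $(G,M)$ gives
$$
J_\lambda(\widehat G,\widehat M)-J_\lambda(G,M)\le\varepsilon_n<\gamma(\lambda).
$$
Theorem 2 forces $\widehat M=M$. The penalties then cancel, leaving $T_\circ\|\widehat G-G\|^2_{L^2(\mu)}\le\varepsilon_n$. ∎

**Remark (Other mixing constants).** Theorem 4 also holds for any constants such that the $\beta$-mixing coefficients of $Z$ satisfy $\beta_Z(u)\le C_\beta e^{-\lambda_{\rm erg}u}$. Lemma 3 is valid for any filtration, so one may define $\Xi_i$ using the natural filtration of $(Z_t)_{t\ge0}$. Let $d_k$ be the total variation distance between $\mu$ and the conditional law of $Z_k$ given this filtration at time $t_k-b$. Then $\mathbb Ed_k\le\beta_Z(b)$, and the rest of the proof is unchanged.
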